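\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mbe}{\mathbb{E}}
\newcommand{\mbp}{\mathbb{P}}
\newcommand{\mrd}{\,\mathrm{d}}
\newcommand{\mri}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Estimating sensitivities of conditional value at risk\\ at the optimal rate in near-linear time}
\author{Claude}
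\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sensitivity of conditional value at risk (CVaR) is the integral of a function that jumps across a level set of the loss. Because of the jump, the known error rates of randomized quasi-Monte Carlo (RQMC) either approach the Monte Carlo rate as the dimension $d$ grows or require a number of derivatives per variable that grows with $d$. We show that neither is necessary. Let the loss and its pathwise derivative have bounded mixed derivatives of order $r\ge2$. Under a transversality condition, we construct an estimator with root mean squared error $O(n^{-r-1/2+\epsilon})$ and total cost $O(n^{1+\epsilon})$ in every fixed dimension. The exponent is optimal and is the same as for the expected loss. Transversality holds at almost every confidence level for almost every linear perturbation of any such loss. We also prove that no rule that smooths the integrand locally and then averages can attain this exponent when $d>r+2$. Finally, if transversality is dropped or if $r=1$, then under the strong exponential time hypothesis no convergence order above one is attainable in all dimensions, by any algorithm.
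\end{abstract}

\section{Introduction}

Banks and insurers summarize the tail of a portfolio loss by its value at risk (VaR), which is a quantile, and its conditional VaR (CVaR), which is the mean loss beyond that quantile. Decisions depend on how these numbers respond to a change of position or of a model parameter. The derivatives of CVaR drive portfolio optimization and determine the Euler allocation of capital \citep{asimit}. They are rarely available in closed form. This paper asks how accurately they can be computed in a given amount of time.

The standard estimator is the infinitesimal perturbation analysis (IPA) estimator of \cite{hongliu}. It averages the pathwise derivative over the scenarios in which the loss exceeds the estimated VaR. \cite{he22} analyzed it under randomized quasi-Monte Carlo (RQMC) sampling with $n$ points in dimension $d$, and obtained a mean error of $O(n^{-1/2-1/(4d-2)+\epsilon})$. His experiments show that the gain over Monte Carlo fades as $d$ grows, and he proposed smoothing and dimension reduction as possible remedies. Related bounds for discontinuous integrands and for CVaR itself are in \cite{hewang15,hewang21} and \cite{liu}.

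Smooth integrands behave very differently. If all mixed derivatives of order at most $r$ in each variable are bounded, the optimal root mean squared error (RMSE) has order $n^{-r-1/2}$ in every dimension \citep{bakhvalov,dick,kriegnovak,ullrich}. Much work has gone into recovering a dimension-independent rate in the presence of a jump. The main tool is conditioning, also called preintegration. It yields an error of $O(n^{-1+\epsilon})$ if the loss is monotone in one variable and has about $d$ derivatives in that variable \citep{he19,gks23}. To leave an integrand of mixed order $r$, the theory asks for $r(d-1)$ such derivatives \citep[Theorem 3]{griewank}. Without monotonicity, singularities remain \citep{gks22}. Replacing the indicator by a smooth kernel trades variance for bias, and under fixed smoothness the known rates again decay with $d$ \citep{benabdellah}. We know of no method that reaches the rate for smooth integrands, at near-linear cost, from the smoothness that suffices for those integrands.

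Two obstacles stand in the way. First, mixed smoothness is tied to the coordinate axes, and an oblique level set does not inherit it. Second, counting evaluations of the loss is not enough. One can fit an accurate surrogate from few evaluations \citep[see, e.g.,][]{lixiu}, but the surrogate must then be integrated over its own tail region, which is the original problem again. We therefore count every arithmetic operation. Our contributions are as follows.
\begin{itemize}
\item For mixed smoothness $r\ge2$, and under a generic transversality condition, we estimate the CVaR sensitivity with RMSE $O(n^{-r-1/2+\epsilon})$ at cost $O(n^{1+\epsilon})$ in every fixed dimension (Theorems~\ref{thm:bounded} and~\ref{thm:unbounded}). Two derivatives per variable already give $n^{-5/2+\epsilon}$, and monotonicity is not needed. The exponent is optimal (Proposition~\ref{prop:info}). The method also applies to VaR, CVaR, distribution functions and option payoffs.
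\item Local smoothing followed by quadrature cannot do this. The exponent of any such rule is at most $r-1/2+(r+1)/(d-1)$ (Theorem~\ref{thm:local}). For $r=1$, these rules fall back to the Monte Carlo rate as $d\to\infty$.
\item Under the strong exponential time hypothesis, neither transversality nor the restriction $r\ge2$ can be dropped, whatever the algorithm (Theorem~\ref{thm:seth}).
\end{itemize}

The estimator is a control variate version of IPA. To treat the jump at resolution $1/\lambda$, we cut the cube into cells of side about $\lambda^{-1/2}$, on which the loss is affine up to $1/\lambda$. We expand in powers of the remainder, and expand the remainder in tensor splines. Each resulting term is a ridge function times a product of splines. Small terms are left to sampling. Of the large terms, most integrate to almost zero by oscillation. In the others, each spline can be left unresolved in one direction, because sums of independent variables can be handled by the fast Fourier transform (FFT). This saves a factor $\lambda^{1/2}$ of work per spline, which is worth $\lambda^{r/2}$ in accuracy, while the expansion loses a factor $\lambda$ per spline. The two balance at $r=2$.

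Several ingredients are borrowed. Integrating a main part exactly and sampling the rest is classical. \cite{ghs} reduced variance with one global quadratic approximation of the loss, whose law is found by Fourier inversion. Smoothed indicators with vanishing moments appear in \cite{gnr}, and the spline expansion in \cite{dung}. Linearizing a phase at scale $\lambda^{-1/2}$ comes from the analysis and computation of Fourier integral operators \citep{sss,cdy}. What is new is the combination of these tools with a cost accounting that loses no smoothness.

Section~\ref{sec:background} fixes the problem and the assumptions. Section~\ref{sec:main} constructs and analyzes the estimator. Section~\ref{sec:examples} verifies transversality, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} discusses limitations. Standard facts on splines are proved in the Appendix.

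\section{Background and Simulation-based Estimation}\label{sec:background}

Let $L=L(\theta)$ be a loss with pathwise derivative $L'=\mathrm{d}L/\mathrm{d}\theta$, and fix $\alpha\in(0,1)$. The VaR and the CVaR are
\[
v_\alpha=\inf\{y:\mbp(L\le y)\ge\alpha\},\qquad c_\alpha=v_\alpha+\frac{\mbe[(L-v_\alpha)^+]}{1-\alpha}.
\]
Suppose that $L$ is Lipschitz in $\theta$ with an integrable constant and differentiable with probability one, that $v_\alpha$ is differentiable in $\theta$, and that $\mbp(L=v_\alpha)=0$. \cite{hongliu} showed that $\mathrm{d}c_\alpha/\mathrm{d}\theta$ then equals
\begin{equation}\label{eq:target}
\mu=\frac{1}{1-\alpha}\,\mbe[L'\bm1\{L>v_\alpha\}].
\end{equation}
We take $\mu$ as the quantity to be estimated. Replacing $L'$ by $L$ in \eqref{eq:target} gives $c_\alpha$.

Let $U=[0,1]^d$ and write $L=g(\bm u)$ and $L'=w(\bm u)$, with $\bm u$ uniform on $U$. Gaussian risk factors are treated in Theorem~\ref{thm:unbounded}. Put
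\[
I(f)=\int_Uf(\bm u)\mrd\bm u,\qquad J_w(y)=I(w\bm1\{g>y\}),
\]
so that $\mu=J_w(v_\alpha)/(1-\alpha)$. An estimator has access to $g$ and $w$ through their values. Its \emph{cost} is the total number of function evaluations, random numbers and operations on real numbers. The operations are arithmetic, comparisons and elementary functions.

Let $W^r$ be the space of continuous functions on $U$ for which
\[
\|f\|_r=\max_{\bm\nu\in\{0,\dots,r\}^d}\|\partial^{\bm\nu}f\|_{L^\infty}<\infty,
\]
with derivatives in the weak sense.

\begin{assumption}\label{as:smooth}
$g,w\in W^r$ for an integer $r\ge2$.
\end{assumption}

In particular, $\nabla g$ is Lipschitz. For $\bm\gamma=(\gamma_0,\dots,\gamma_d)\in(0,\infty)^{d+1}$ define
\begin{align}
\kappa_j(\bm u)&=\min\{|\partial_jg(\bm u)|,\,u_j,\,1-u_j\},\qquad j=1,\dots,d,\label{eq:kappa}\\
\Pi_y(\bm\gamma)&=\vol\{\bm u\in U:|g(\bm u)-y|\le\gamma_0,\ \kappa_j(\bm u)\le\gamma_j\text{ for }j=1,\dots,d\}.\notag
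\end{align}

\begin{assumption}[Transversality]\label{as:trans}
For every $\zeta\in(0,1)$ there is $T_\zeta<\infty$ such that
$\Pi_{v_\alpha}(\bm\gamma)\le T_\zeta(\gamma_0\gamma_1\cdots\gamma_d)^{1-\zeta}$ for all $\bm\gamma$.
\end{assumption}

The partial derivatives of the loss may vanish and change sign. The assumption only prevents probability from piling up where the loss equals its VaR and some of them vanish. It implies $\mbp(L=v_\alpha)=0$, and hence $J_1(v_\alpha)=1-\alpha$.

\section{RQMC-based Estimation of CVaR Sensitivity}\label{sec:main}

We first estimate $J_w(y)$ for a given level $y$, and then search for the VaR. In Sections~\ref{sec:prelim}--\ref{sec:integrate} we assume that $r\ge2$, $\|g\|_r\le1$, $\|w\|_r\le1$ and $|y|\le1$. Transversality is not assumed there.

\subsection{RQMC and spline preliminaries}\label{sec:prelim}

Let $\bm u_1,\dots,\bm u_n$ be a $(t,m,d)$-net in base $b$, scrambled as in \cite{owen95}, with $n=b^m$ and $t$ fixed. For $f\in L^2(U)$, the average $\hat I_n(f)=n^{-1}\sum_if(\bm u_i)$ satisfies \citep{owen98}
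\begin{equation}\label{eq:owen}
\mbe[(\hat I_n(f)-I(f))^2]\le b^t\Big(\frac{b+1}{b-1}\Big)^d\,\frac{I(f^2)}{n}.
\end{equation}
This is the only property of the points that we use, so independent points would also serve.

Fix $\eta\in(0,1)$. Until Section~\ref{sec:bounds}, constants $C$ and implied constants depend only on $d,r,\eta,b,t$, and $n$ is large in terms of these. Let $M$ be the least power of $2$ with $M\ge n^\eta$, and let $\lambda_*$ be the least power of $4$ with $\lambda_*\ge n^{4r+3}$. Put $S=\lceil(r+2)/\eta\rceil$, so that $M^{-S}\le n^{-r-2}$.

Lemma~\ref{lem:spline} supplies the following tools. The functions $g$ and $w$ extend to $[-1,2]^d$ with norms at most $C$, and each value of an extension costs $O(1)$. There is a spline $\phi\in C^{2S}(\mathbb R)$ with integer knots, supported in $[-s,s]$ for an integer $s\ge1$, such that
\begin{equation}\label{eq:phi}
\sum_{i\in\mathbb Z}\phi(x-i)=1,\qquad\int\phi=1,\qquad\int x^a\phi(x)\mrd x=0\quad(1\le a\le S).
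\end{equation}
Finally, for every power of two $\delta\le1/M$, each $f\in\{g,w\}$ has an expansion on $U$,
\begin{equation}\label{eq:expansion}
f=\sum_{\bm k\in\mathbb N_0^d}f_{\bm k},\qquad|f_{\bm k}|\le C\prod_{j:k_j>0}(\delta2^{-k_j})^r.
\end{equation}
Here $f_{\bm k}\in C^{2S}$ is a polynomial of bounded degree on each cell of the grid with mesh $\delta2^{-k_j}$ in direction $j$. The polynomial on any one cell can be computed at cost $O(1)$.

The cost of working at level $y$ will be governed by
\[
\Lambda(y)=\sum_{\bm\gamma}\frac{\Pi_y(\bm\gamma)}{\gamma_0\gamma_1\cdots\gamma_d},
\]
where each $\gamma_j$ runs over the powers of two in $[1/\lambda_*,2]$. Since $|g-y|\le2$ and $\kappa_j\le1$, we have $\Lambda(y)\ge1/2$. Rounding each $\gamma_j\le1$ up to a power of two, and replacing each $\gamma_j>1$ by $2$, gives
\begin{equation}\label{eq:Lambda}
\Pi_y(\bm\gamma)\le2^{d+1}\Lambda(y)\prod_{j=0}^d\min(\gamma_j,1)\qquad\text{whenever all }\gamma_j\ge1/\lambda_*.
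\end{equation}

\subsection{A control variate}

\paragraph{Scales.} Let $\Psi(x)=\int_{-\infty}^x\phi$. A \emph{scale} is a number $\lambda\in\{1,4,16,\dots,\lambda_*\}$. Put
\[
\psi_1(x)=\Psi(x)-\Psi(x-s-2),\qquad\psi_\lambda(x)=\Psi(x)-\Psi(x/4)\quad(\lambda>1).
\]
These are $C^{2S}$ piecewise polynomials supported in $[-4s,4s]$. By telescoping,
\begin{equation}\label{eq:telescope}
\sum_\lambda\psi_\lambda(\lambda x)=\Psi(\lambda_*x)\qquad(|x|\le2).
\end{equation}
For $\lambda>1$, integration by parts and \eqref{eq:phi} give $\int x^a\psi_\lambda(x)\mrd x=0$ for $0\le a<S$. Hence $\psi_\lambda=\Theta^{(S)}$ for one compactly supported function $\Theta$.

\paragraph{Cells.} Fix a scale $\lambda$ and set
\[
\delta=\frac1{M\sqrt\lambda},\qquad\text{so that}\qquad\lambda\delta^r\le\lambda\delta^2=M^{-2}.
\]
We use \eqref{eq:expansion} with this $\delta$, and mostly suppress $\lambda$ in the notation. A \emph{node} is a point $\bm c\in\delta\mathbb Z^d$ such that $N_{\bm c}=\bm c+[-s\delta,s\delta]^d$ meets $U$. The function $\chi_{\bm c}(\bm u)=\prod_j\phi((u_j-c_j)/\delta)$ is supported in $N_{\bm c}$. These functions sum to one on $U$, and $O(1)$ of them are nonzero at any point.

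Let $\ell_{\bm c}$ be the affine function that agrees with $g$ at $\bm c,\bm c+\delta\bm e_1,\dots,\bm c+\delta\bm e_d$. Since $\nabla g$ is Lipschitz,
\begin{equation}\label{eq:affine}
|g-\ell_{\bm c}|\le C\delta^2,\qquad|\nabla g-\nabla\ell_{\bm c}|\le C\delta\qquad\text{on }N_{\bm c}.
\end{equation}
Put $g_{\bm c,\bm0}=g_{\bm0}-\ell_{\bm c}$, and $g_{\bm c,\bm k}=g_{\bm k}$ for $\bm k\ne\bm0$. Then $g-\ell_{\bm c}=\sum_{\bm k}g_{\bm c,\bm k}$.

\paragraph{Widths.} For $\bm k\ne\bm0$, call the first $j$ with $k_j>0$ the \emph{free direction} of $\bm k$. The index $\bm0$ has no free direction. Define
\[
h_j(\bm k)=\begin{cases}\delta2^{-k_j}&\text{if $k_j>0$ and $j$ is not the free direction of $\bm k$},\\ 2^{-k_j}&\text{otherwise}.\end{cases}
\]
The key estimate is
\begin{equation}\label{eq:key}
|w_{\bm k}|+\lambda|g_{\bm c,\bm k}|\le C\prod_{j=1}^dh_j(\bm k)^r\qquad\text{on }N_{\bm c}\cap U.
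\end{equation}
For $\bm k\ne\bm0$, the bound in \eqref{eq:expansion} equals $C\delta^r\prod_jh_j(\bm k)^r$, and $\lambda\delta^r\le1$. For $\bm k=\bm0$, the product in \eqref{eq:key} is one, and $|g_{\bm c,\bm0}|\le|g-\ell_{\bm c}|+\sum_{\bm k\ne\bm0}|g_{\bm k}|\le C\delta^2$. This proves \eqref{eq:key}.

\paragraph{Terms.} A \emph{string} is a sequence $\cK=(\bm k^0,\dots,\bm k^p)$ in $\mathbb N_0^d$ with $0\le p<S$. Its widths and its volume are
\[
h_j=\min_{0\le i\le p}h_j(\bm k^i),\qquad V=h_1\cdots h_d.
\]
The string is \emph{large} if $V\ge1/n$. For a node $\bm c$ define
\[
A_{\bm c,\cK}=\frac1{p!}\,\chi_{\bm c}\,w_{\bm k^0}\prod_{i=1}^p(\lambda g_{\bm c,\bm k^i}),\qquad
F_{\bm c,\cK}=\psi_\lambda^{(p)}\big(\lambda(\ell_{\bm c}-y)\big)\,A_{\bm c,\cK}.
\]
By \eqref{eq:key}, $|A_{\bm c,\cK}|\le C$ on $U$. The control variate is
\begin{equation}\label{eq:cv}
\tilde f=\sum_\lambda\ \sum_{\cK\text{ large}}\ \sum_{\bm c}F_{\bm c,\cK}.
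\end{equation}
In a large string, $2^{-k^i_j}\ge h_j(\bm k^i)\ge V\ge1/n$ for all $i$ and $j$. So \eqref{eq:cv} involves $O((\log n)^{dS+1})$ pairs $(\lambda,\cK)$, and one value of $\tilde f$ costs $O((\log n)^C)$.

\begin{lemma}\label{lem:approx}
On $U$ we have $|w\,\Psi(\lambda_*(g-y))-\tilde f|\le Cn^{-r+\eta}\log n$.
\end{lemma}

\begin{proof}
Fix $\lambda$. On $N_{\bm c}$ we have $\lambda|g-\ell_{\bm c}|\le CM^{-2}$, so Taylor's formula gives
\[
\psi_\lambda(\lambda(g-y))=\sum_{p<S}\frac1{p!}\psi_\lambda^{(p)}\big(\lambda(\ell_{\bm c}-y)\big)\big(\lambda(g-\ell_{\bm c})\big)^p+O(M^{-2S}).
\]
Multiply by $\chi_{\bm c}w$, insert the absolutely convergent expansions of $w$ and $g-\ell_{\bm c}$, and sum over $\bm c$. The result is
\[
w\,\psi_\lambda(\lambda(g-y))=\sum_{\text{all }\cK}\sum_{\bm c}F_{\bm c,\cK}+O(M^{-2S}).
\]
Let $|\cK|=\sum_{i,j}k^i_j$ and $P=\prod_{i,j}h_j(\bm k^i)$. Then $P\le V$ and $P\le2^{-|\cK|}$, so \eqref{eq:key} yields
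\[
\sum_{\bm c}|F_{\bm c,\cK}|\le CP^r\le CV^{r-\eta}2^{-\eta|\cK|}.
\]
The strings with $V<1/n$ therefore contribute at most $Cn^{-r+\eta}$ in total. Sum over the $O(\log n)$ scales and apply \eqref{eq:telescope}.
\end{proof}

\subsection{Integrating the control variate}\label{sec:integrate}

The number of nodes can be far larger than $n$. We show that $I(\tilde f)$ can nevertheless be computed in about $n$ operations. For the next three lemmas fix a scale $\lambda$ and a large string $\cK$, and put
\[
\gamma_0=M^3\delta,\qquad\gamma_j=M^3\delta/h_j,\qquad\rho_j=\min(\delta,h_j)\qquad(j=1,\dots,d),
\]
\[
\cD=\{\bm u\in U:|g(\bm u)-y|\le\gamma_0,\ \kappa_j(\bm u)\le\gamma_j\text{ for }j=1,\dots,d\}.
\]

\begin{lemma}\label{lem:oscillation}
If $N_{\bm c}\cap\cD=\varnothing$, then $|I(F_{\bm c,\cK})|\le CM^{-S}\delta^d$.
\end{lemma}

\begin{proof}
If $\lambda=1$, all the $\gamma_j$ are at least $M^2$, so $\cD=U$ and there is no such node. Let $\lambda>1$ and choose $\bm u\in N_{\bm c}\cap U$. One of the inequalities defining $\cD$ fails at $\bm u$.

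Suppose that $|g(\bm u)-y|>M^3\delta$. Then $\lambda|\ell_{\bm c}-y|\ge\lambda M^3\delta/2=M/(2\delta)>4s$ on $N_{\bm c}$, and so $F_{\bm c,\cK}=0$.

Suppose that $\kappa_j(\bm u)>M^3\delta/h_j$. Since $h_j\le1$, the cube $N_{\bm c}$ does not reach the faces $u_j=0$ and $u_j=1$. By \eqref{eq:affine}, $|\partial_j\ell_{\bm c}|\ge M^3\delta/(2h_j)$, that is,
\[
\lambda|\partial_j\ell_{\bm c}|\,\delta h_j\ge M/2.
\]
As a function of $u_j$, $A_{\bm c,\cK}$ is a $C^{2S}$ piecewise polynomial of bounded degree. Its mesh is $\min_i\delta2^{-k^i_j}\ge\delta h_j$. Markov's inequality for polynomials gives $|\partial_j^SA_{\bm c,\cK}|\le C(\delta h_j)^{-S}$. Write $\psi_\lambda^{(p)}=(\Theta^{(p)})^{(S)}$ and integrate by parts $S$ times in $u_j$. There are no boundary terms, and
\[
|I(F_{\bm c,\cK})|\le C\delta^d\big(\lambda|\partial_j\ell_{\bm c}|\,\delta h_j\big)^{-S}\le CM^{-S}\delta^d.\qedhere
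\]
\end{proof}

\begin{lemma}\label{lem:list}
At cost $C\Lambda(y)M^{3d+3}n\log n$ one can produce a list of at most
\[
C\Lambda(y)M^{3d+3}\,n\,\delta\prod_{j=1}^d\frac{\rho_j}{\delta}
\]
distinct nodes that includes every $\bm c$ with $N_{\bm c}\cap\cD\ne\varnothing$.
\end{lemma}

\begin{proof}
Search the tree of closed dyadic subcubes of $U$ down to side $\delta$. Keep a cube of side $\sigma$, and go on to its children, if at its centre
\[
|g-y|\le\gamma_0+C_1\sigma\qquad\text{and}\qquad\kappa_j\le\gamma_j+C_1\sigma\quad(j=1,\dots,d).
\]
In this test, $\partial_jg$ is replaced by a difference quotient with step $\delta$, which changes $\kappa_j$ by $O(\delta)$. The functions $g$ and $\kappa_j$ are Lipschitz. So for a suitable constant $C_1$, every cube that meets $\cD$ is kept. Conversely, $|g-y|\le\gamma_0+C\sigma$ and $\kappa_j\le\gamma_j+C\sigma$ throughout a kept cube. By \eqref{eq:Lambda}, the number of kept cubes of side $\sigma$ is at most
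\begin{equation}\label{eq:kept}
C\Lambda(y)\,\sigma^{-d}\prod_{j=0}^d\min(\gamma_j+\sigma,1).
\end{equation}
We have $\gamma_0+\sigma\le2M^3\sigma$ and $\gamma_j+\sigma\le2M^3\sigma/h_j$. Hence \eqref{eq:kept} is at most $C\Lambda(y)M^{3d+3}\sigma/V$. Since $1/V\le n$, this bounds the cost of the search.

For $\sigma=\delta$ and $j\ge1$ we use instead
\[
\min(\gamma_j+\delta,1)\le2M^3\min(\delta/h_j,1)=2M^3\rho_j/h_j.
\]
Then \eqref{eq:kept} is at most $C\Lambda(y)M^{3d+3}V^{-1}\delta\prod_j(\rho_j/\delta)$. List the $O(1)$ nodes $\bm c$ for which $N_{\bm c}$ meets each of these cubes, and remove duplicates by sorting.
\end{proof}

\begin{lemma}\label{lem:fft}
For any node $\bm c$, the integral $I(F_{\bm c,\cK})$ can be computed with error at most $CM^{-S}\delta^d$ at cost
\[
C\,\frac{M\log n}{\delta}\prod_{j=1}^d\frac{\delta}{\rho_j}.
\]
\end{lemma}

\begin{proof}
The phase $\lambda(\ell_{\bm c}-y)$ varies on $N_{\bm c}$ by at most $C\lambda\delta\le1/\delta$. If its range misses $[-4s,4s]$, the integral is zero. Otherwise its range lies in $[-2/\delta,2/\delta]$. On this interval $\psi_\lambda^{(p)}$ has the Fourier series
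\[
\psi_\lambda^{(p)}(x)=\sum_{l\in\mathbb Z}\beta_le^{\mri\pi\delta lx/2},\qquad|\beta_l|\le C\delta(1+\delta|l|)^{-S-1},
\]
because $p+S+1\le2S$. Each $\beta_l$ is available in closed form. Restricting the series to $|l|\le M/\delta$ changes $\psi_\lambda^{(p)}$ by at most $CM^{-S}$, and changes the integral by at most $CM^{-S}\delta^d$. It remains to compute exactly
\begin{equation}\label{eq:fourier}
\int_{N_{\bm c}\cap U}A_{\bm c,\cK}(\bm u)\prod_{j=1}^de^{\mri l\omega_ju_j}\mrd\bm u,\qquad|l|\le M/\delta,
\end{equation}
where $\omega_j=\pi\delta\lambda\,\partial_j\ell_{\bm c}/2$.

Divide $N_{\bm c}\cap U$ into $O(\prod_j\delta/\rho_j)$ dyadic boxes with sides $\rho_1,\dots,\rho_d$. Fix one box, and consider the factor of $A_{\bm c,\cK}$ with index $\bm k=\bm k^i$. If $j$ is not the free direction of $\bm k$, then $\rho_j\le\delta2^{-k_j}$, so the $j$th side of the box lies in one mesh interval of this factor. If $j$ is the free direction, then $\rho_j\le2^{-k_j}$, so that side is covered by at most $1/\delta$ mesh intervals. On the box, the factor is therefore a sum of $O(1)$ terms, each a monomial in the other variables times a piecewise polynomial in the free variable. The factor $\chi_{\bm c}$ is a polynomial there. Multiplying out, we find that on the box
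\[
A_{\bm c,\cK}\text{ is a sum of $O(1)$ products }q_1(u_1)\cdots q_d(u_d).
\]
Each $q_j$ is a piecewise polynomial of bounded degree on at most $1/\delta$ intervals of equal length. All their coefficients are found at cost $O(1/\delta)$.

The contribution of the box to \eqref{eq:fourier} is thus a sum of products of one-dimensional integrals. Write $q_j(x_0+\sigma(i+x))=\sum_aq_{ia}x^a$ for $x\in[0,1]$, where $x_0$ is the left end of the side and $\sigma$ is the length of its intervals. Then
\[
\int q_j(x)e^{\mri l\omega_jx}\mrd x=\sigma e^{\mri l\omega_jx_0}\sum_a\Big(\int_0^1x^ae^{\mri l\omega_j\sigma x}\mrd x\Big)\sum_iq_{ia}e^{\mri\omega_j\sigma li}.
\]
The identity $2li=l^2+i^2-(l-i)^2$ turns the last sum into a convolution \citep{bluestein}. The FFT evaluates it for all $|l|\le M/\delta$ at cost $O(M\delta^{-1}\log n)$. Multiplying by the number of boxes completes the proof.
\end{proof}

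Let $\tilde I$ be the sum of the values from Lemma~\ref{lem:fft} over all scales, all large strings and all listed nodes. Our estimator of $J_w(y)$ is
\begin{equation}\label{eq:estimator}
\hat J_w(y)=\tilde I+\hat I_n\big(w\bm1\{g>y\}-\tilde f\,\big).
\end{equation}

\begin{proposition}\label{prop:level}
The estimator \eqref{eq:estimator} costs at most $C\Lambda(y)n^{1+(3d+4)\eta}(\log n)^C$. If $\Lambda(y)\le n^{2r+3}$, its RMSE is at most $Cn^{-r-1/2+\eta}\log n$.
\end{proposition}

\begin{proof}
Multiply the length of the list in Lemma~\ref{lem:list} by the cost in Lemma~\ref{lem:fft}. All powers of $\delta$ and $\rho_j$ cancel, leaving $C\Lambda(y)M^{3d+4}n\log n$ for each pair $(\lambda,\cK)$. There are $O((\log n)^C)$ pairs, and the sample average costs $O(n(\log n)^C)$. This proves the first claim.

At each scale there are $O(\delta^{-d})$ nodes. Lemmas~\ref{lem:oscillation} and~\ref{lem:fft} therefore give
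\[
|\tilde I-I(\tilde f)|\le CM^{-S}(\log n)^C\le Cn^{-r-1}.
\]
The functions $\bm1\{g>y\}$ and $\Psi(\lambda_*(g-y))$ differ only where $|g-y|\le s/\lambda_*$. By \eqref{eq:Lambda}, this set has volume at most $C\Lambda(y)/\lambda_*\le Cn^{-2r}$. With Lemma~\ref{lem:approx}, this shows that the $L^2$ norm of $w\bm1\{g>y\}-\tilde f$ is at most $Cn^{-r+\eta}\log n$. Now apply \eqref{eq:owen}.
\end{proof}

\begin{remark}\label{rem:faces}
The terms $u_j$ and $1-u_j$ in \eqref{eq:kappa} were needed only to exclude boundary terms in Lemma~\ref{lem:oscillation}. If $w$ vanishes outside $[1/8,7/8]^d$, every $w_{\bm k}$ vanishes near the boundary of $U$. In that case everything above also holds with $\kappa_j=\min(|\partial_jg|,1)$.
\end{remark}

\subsection{Stochastic bounds}\label{sec:bounds}

Transversality is assumed only at the unknown level $v_\alpha$, and $\Lambda(y)$ may be large at other levels. We deal with this by choosing the trial levels at random.

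\begin{theorem}[Bounded case]\label{thm:bounded}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:trans} hold. For every $\epsilon>0$ there is an estimator $\hat\mu_n$ whose cost is always $O(n^{1+\epsilon})$ and which satisfies
\[
\mbe[(\hat\mu_n-\mu)^2]^{1/2}=O(n^{-r-1/2+\epsilon}).
\]
The implied constants depend on $g$ and $w$ only through a bound on their norms and the constants $T_\zeta$. The same rate and cost are attained for $c_\alpha$. They are also attained for $v_\alpha$ if $L$ has a density bounded away from zero near $v_\alpha$.
\end{theorem}

\begin{proof}
Dividing $g$ and $w$ by $B\ge1$ multiplies $T_\zeta$ by at most $B^{d+1}$, so we may assume that $\|g\|_r,\|w\|_r\le1$. Take $\zeta$ small in terms of $d,r,\eta$. For large $n$, Assumption~\ref{as:trans} gives
\begin{equation}\label{eq:Tn}
\Pi_{v_\alpha}(\bm\gamma)\le n^{\eta/2}\gamma_0\gamma_1\cdots\gamma_d\qquad\text{whenever all }\gamma_j\ge1/\lambda_*.
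\end{equation}
Put $\tau=n^{-r-1/2+2\eta}$. Start with the bracket $[-1,1]$, and perform at most $C_2\log n$ of the following steps, where $C_2$ is a large constant.
\begin{enumerate}
\item Draw $y$ uniformly from the middle third of the bracket.
\item Compute $\bar J_1$ and $\bar J_w$, the medians of $\lceil C_2\log n\rceil$ independent replications of $\hat J_1(y)$ and $\hat J_w(y)$. If this takes more than $n^{1+(3d+6)\eta}$ operations, abandon the step and leave the bracket unchanged.
\item If $|\bar J_1-(1-\alpha)|\le\tau$, stop and return $\bar J_w/(1-\alpha)$, truncated to $[-1,1]$. Otherwise make $y$ the left end of the bracket if $\bar J_1>1-\alpha$, and the right end if not.
\end{enumerate}
If no step stops, return zero. The cost is always $O(n^{1+(3d+7)\eta})$.

Consider a step whose bracket contains $v_\alpha$ and has length $l$, and condition on the past. For a fixed $\bm u$, the event $|g(\bm u)-y|\le\gamma_0$ has probability at most $\min(1,6\gamma_0/l)$. It is impossible unless $|g(\bm u)-v_\alpha|\le\gamma_0+l$. By \eqref{eq:Tn},
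\[
\mbe[\Pi_y(\bm\gamma)]\le\min(1,6\gamma_0/l)\,\Pi_{v_\alpha}(\gamma_0+l,\gamma_1,\dots,\gamma_d)\le7n^{\eta/2}\gamma_0\gamma_1\cdots\gamma_d.
\]
Hence $\mbe[\Lambda(y)]\le n^\eta/2$ for large $n$. With probability at least $1/2$ we have $\Lambda(y)\le n^\eta$, and then the step is completed by Proposition~\ref{prop:level}. Moreover, $\Lambda(y)\le n^{2r+3}$ except with probability $n^{-2r-2}$. For such $y$, Chebyshev's inequality shows that each replication is within $\tau/2$ of its target with probability at least $3/4$. Call the step \emph{bad} if one of its medians errs by more than $\tau/2$, or would have done so had the step been completed. By Hoeffding's inequality, the step is bad with probability $O(n^{-2r-2})$.

As long as no step is bad, the bracket contains $v_\alpha$, because $J_1$ is nonincreasing and $J_1(v_\alpha)=1-\alpha$. Each completed step either stops or multiplies the length of the bracket by at most $2/3$. Once that length is below $1/\lambda_*$, inequality \eqref{eq:Tn} gives $|J_1(y)-(1-\alpha)|\le\tau/2$, and the next completed step stops unless it is bad. So $O(\log n)$ completed steps suffice, with an implied constant that does not depend on $C_2$. By a Chernoff bound, for $C_2$ large the procedure stops without a bad step, except with probability $O(n^{-2r-2}\log n)$.

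In that event the final level satisfies
\begin{equation}\label{eq:shift}
|J_w(y)-J_w(v_\alpha)|\le|J_1(y)-J_1(v_\alpha)|\le3\tau/2,
\end{equation}
since $|w|\le1$ and the sets $\{g>y\}$ are nested. Thus $|\hat\mu_n-\mu|\le2\tau/(1-\alpha)$. In all cases $|\hat\mu_n-\mu|\le2$, so the mean squared error is $O(\tau^2)$. Take $\eta$ small in terms of $\epsilon$ and $d$.

For $c_\alpha$, take $w=g$. For $v_\alpha$, return the final level $y$. The second inequality in \eqref{eq:shift} and the lower bound on the density give $|y-v_\alpha|=O(\tau)$.
\end{proof}

Losses driven by Gaussian factors are usually unbounded. Condition \eqref{eq:growth} below plays the role of the boundary growth condition with arbitrarily small rates in \cite{he22}.

\begin{theorem}[Unbounded case]\label{thm:unbounded}
Let $L=G(\bm z)$ and $L'=H(\bm z)$, where $G$ and $H$ are continuous and $\bm z$ is standard normal in $\mathbb R^d$. Let $r\ge2$ be an integer. Suppose that for every $\zeta\in(0,1)$ there is $B_\zeta<\infty$ such that
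\begin{equation}\label{eq:growth}
|\partial^{\bm\nu}G(\bm z)|+|\partial^{\bm\nu}H(\bm z)|\le B_\zeta e^{\zeta|\bm z|^2}\qquad\text{for all }\bm\nu\in\{0,\dots,r\}^d,
\end{equation}
and such that, for all $R\ge1$ and all $\bm\gamma$,
\begin{multline}\label{eq:gtrans}
\vol\{\bm z\in[-R,R]^d:|G-v_\alpha|\le\gamma_0,\ \min(|\partial_jG|,1)\le\gamma_j\text{ for }j=1,\dots,d\}\\
\le B_\zeta e^{\zeta R^2}(\gamma_0\gamma_1\cdots\gamma_d)^{1-\zeta}.
\end{multline}
Then the conclusions of Theorem~\ref{thm:bounded} hold, with constants depending on the $B_\zeta$.
\end{theorem}

\begin{proof}
Let $R=4\sqrt{(r+1)\log n}$ and $B=n^{\eta/(4d+4)}$, and substitute $z_j=R(2u_j-1)$. Fix a smooth function $\beta:U\to[0,1]$ that equals one on $[1/4,3/4]^d$ and vanishes outside $[1/8,7/8]^d$. Put
\[
g=G/B,\qquad w_0=B^{-1}(2R)^d(2\pi)^{-d/2}e^{-|\bm z|^2/2}\beta(\bm u),\qquad w=w_0H.
\]
We have $e^{\zeta R^2}=n^{16(r+1)\zeta}$. Taking $\zeta$ small in \eqref{eq:growth} shows that these three functions have $W^r$ norm at most one for large $n$. Define $\kappa_j$ as in Remark~\ref{rem:faces}. Then $\kappa_j\le\gamma_j$ implies $\min(|\partial_jG|,1)\le B\gamma_j$. Since $B^{d+1}=n^{\eta/4}$, condition \eqref{eq:gtrans} gives \eqref{eq:Tn} at the level $v_\alpha/B\in[-1,1]$.

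The cutoff acts only where $\max_j|z_j|>R/2$, an event of probability at most $2dn^{-2r-2}$. By \eqref{eq:growth}, all moments of $L'$ are finite. Hence, uniformly in $y$,
\[
BJ_{w_0}(y)=\mbp(L>By)+O(n^{-2r-2}),\qquad BJ_w(y)=\mbe[L'\bm1\{L>By\}]+O(n^{-r-1}).
\]
Run the previous procedure with $B\hat J_{w_0}$ and $B\hat J_w$ in place of $\hat J_1$ and $\hat J_w$, and truncate the output to $[-B,B]$. As estimators of $\mbp(L>By)$ and $\mbe[L'\bm1\{L>By\}]$, these still have RMSE $o(\tau)$ when $\Lambda(y)\le n^{2r+3}$. If $|y-v_\alpha/B|\le1/\lambda_*$, then
\[
|\mbp(L>By)-(1-\alpha)|\le(2R)^dn^{\eta/2}/\lambda_*+2dn^{-2r-2}\le\tau/2.
\]
So the analysis of the search is unchanged. In place of \eqref{eq:shift}, H\"older's inequality bounds the effect of the final level on the sensitivity by $\mbe[|L'|^q]^{1/q}(3\tau/2)^{1-1/q}/(1-\alpha)$. Take $q$ large and $\eta$ small. The VaR is estimated by $By$.
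\end{proof}

\begin{remark}
Proposition~\ref{prop:level} applies to any integrand $w\bm1\{g>y\}$ for which the bound of Assumption~\ref{as:trans} holds at the given level $y$. The choice $w=1$ gives distribution functions and digital payoffs, and $w=g-y$ gives call payoffs. The value $\tilde I$ alone is a deterministic approximation with error $O(n^{-r+\epsilon})$.
\end{remark}

\section{Examples}\label{sec:examples}

For integers $r\ge1$ and for $B\ge1$, let $\cM_r(B)$ be the class of pairs $(g,w)$ such that $\|g\|_r,\|w\|_r\le B$, $\partial_jg\ge1/B$ almost everywhere for every $j$, and $|g-v_\alpha|\ge1/B$ at the vertices of $U$. The next result shows that these monotone losses are transversal, and that transversality is generic without monotonicity.

\begin{proposition}\label{prop:generic}
\begin{enumerate}
\item[(i)] Assumption~\ref{as:trans} holds on $\cM_r(B)$, with $T_\zeta$ depending only on $B$ and $d$.
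\item[(ii)] Let $g\in W^2$. Suppose that for every $\zeta\in(0,1)$ there is $C_\zeta$ with
\begin{equation}\label{eq:deltas}
\vol\{\bm u:\kappa_j(\bm u)\le\gamma_j\text{ for all }j\}\le C_\zeta(\gamma_1\cdots\gamma_d)^{1-\zeta}\qquad(\gamma_1,\dots,\gamma_d>0).
\end{equation}
Then Assumption~\ref{as:trans} holds for almost every $\alpha$.
\item[(iii)] For every $g\in W^2$, the loss $g(\bm u)+\bm a^\top\bm u$ satisfies \eqref{eq:deltas} for almost every $\bm a\in\mathbb R^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\Pi_{v_\alpha}\le1$, it suffices to show that $\Pi_{v_\alpha}(\bm\gamma)\le C\gamma_0\cdots\gamma_d$. We have $\kappa_j\ge\min(u_j,1-u_j)/B$, so the condition $\kappa_j\le\gamma_j$ confines $u_j$ to a set of length $2B\gamma_j$. This settles the case $\gamma_0\ge1/(2B)$. If $\gamma_0<1/(2B)$, every point counted by $\Pi_{v_\alpha}(\bm\gamma)$ is far from the vertices: it has a coordinate $i$ with $\min(u_i,1-u_i)\ge1/(2dB^2)$. For this $i$ we have $\gamma_i\ge1/(2dB^3)$. With the other coordinates fixed, the condition $|g-v_\alpha|\le\gamma_0$ confines $u_i$ to an interval of length $2B\gamma_0$. Sum over $i$.

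(ii) The integral $\int\Pi_y(\bm\gamma)\mrd y$ is $2\gamma_0$ times the volume in \eqref{eq:deltas}. Applying \eqref{eq:deltas} with $\zeta/2$, we see that
\[
\sum_{\bm\gamma\in\{1,1/2,1/4,\dots\}^{d+1}}\Pi_y(\bm\gamma)(\gamma_0\cdots\gamma_d)^{\zeta-1}
\]
is integrable in $y$. Outside one null set of levels it is therefore finite for all rational $\zeta$. This gives the required bound when all $\gamma_j\le1$. For $j\ge1$ the condition on $\kappa_j$ is void once $\gamma_j\ge1$, and the case $\gamma_0>1$ follows from \eqref{eq:deltas} directly. Finally, \eqref{eq:deltas} implies that $\nabla g\ne0$ almost everywhere, so $L$ has a density. If $\alpha$ is uniform, then $v_\alpha$ has the law of $L$, and so it avoids the null set almost surely.

(iii) Fix $\bm u$ and $A>0$. The set of $a_j\in[-A,A]$ for which the perturbed $\kappa_j$ is at most $\gamma_j$ has length at most $2\gamma_j+2A\bm1\{\min(u_j,1-u_j)\le\gamma_j\}$. So the integral of the volume in \eqref{eq:deltas} over $\bm a\in[-A,A]^d$ is $O(\gamma_1\cdots\gamma_d)$. Sum over dyadic $\bm\gamma$ as in (ii).
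\end{proof}

Parts (ii) and (iii) carry over to \eqref{eq:gtrans} and to the perturbation $G(\bm z)+\bm a^\top\bm z$. One takes $\kappa_j=\min(|\partial_jG|,1)$, measures volumes in $[-R,R]^d$, and allows a factor $e^{\zeta R^2}$ in \eqref{eq:deltas}. In the proofs one also sums over integers $R\ge1$ with weights $e^{-\zeta R^2}$.

We mention three cases. A loss and derivative interpolated from a revaluation grid by tensor-product cubic splines lie in $W^3$, but in general not in $C^3$. The preintegration results cited above do not apply to them for large $d$, whereas Theorem~\ref{thm:bounded} gives $O(n^{-7/2+\epsilon})$ under transversality. For the portfolios of European options in \cite{he22}, every derivative of $G$ and $H$ is $O(e^{C|\bm z|})$, so \eqref{eq:growth} holds for all $r$, and \eqref{eq:gtrans} holds generically in the above sense. For a delta-gamma loss with a nonsingular Hessian, $\nabla G$ is an affine bijection, so \eqref{eq:gtrans} holds for almost every $\alpha$ without any perturbation.

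\section{Lower Bounds}\label{sec:lower}

Every pair $(g,w)$ arises from the loss $g+\theta w$ at $\theta=0$, so we may choose the two functions separately. In this section constants may depend on $\alpha$, $d$ and $r$.

\subsection{Arbitrary estimators}

The first bound is the classical argument of \cite{bakhvalov}.

\begin{proposition}\label{prop:info}
Fix a continuous $g$ with $\mbp(L=v_\alpha)=0$. There is $c>0$ such that every randomized estimator using at most $n$ evaluations has RMSE at least $cn^{-r-1/2}$ for some $w$ with $\|w\|_r\le1$.
\end{proposition}

\begin{proof}
The set $\{g>v_\alpha\}$ contains a cube. Cut it into $2n$ equal slabs along the first coordinate. On each slab place a smooth bump of height $c'n^{-r}$ with an independent random sign. For small $c'$, their sum $w$ has $\|w\|_r\le1$. At least $n$ signs remain unobserved, and each changes $\mu$ by a constant times $n^{-r-1}$. The conditional variance of $\mu$ is thus at least a constant times $n^{-2r-1}$.
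\end{proof}

The remaining bounds use one family of losses. Let $d\ge2$, $D=d-1$ and $a=\min(\alpha,1-\alpha)/(4d)$. Take
\[
g(\bm u)=u_d+X(u_1,\dots,u_D),\qquad w(\bm u)=W'(u_d),
\]
where $\mbe[X]=0$ and $|X|\le ad$. Then $\mbp(L\le y)=y$ for $y$ near $\alpha$, so $v_\alpha=\alpha$. The values of $g$ at the vertices are bounded away from $v_\alpha$, and integration over $u_d$ gives
\begin{equation}\label{eq:family}
(1-\alpha)\mu=W(1)-\mbe[W(\alpha-X)].
\end{equation}

\subsection{Smoothing followed by quadrature}

\begin{definition}
A \emph{local rule} with $n$ terms and $q\ge1$ probes is an estimator $\sum_{i=1}^nY_i$ of the following kind. Once a common random seed is fixed, each $Y_i$ is an arbitrary function of the exact $v_\alpha$ and of the values of $g$, $w$ and their derivatives at no more than $q$ adaptively chosen points.
\end{definition}

This covers any weighted deterministic or randomized quadrature applied to an integrand that can be evaluated with $q$ probes. Examples are kernel smoothing, importance sampling, changes of variables, and numerical conditioning with $q$ evaluations per line. A short pilot run is also allowed, since every $Y_i$ may repeat it.

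\begin{theorem}\label{thm:local}
Let $d\ge2$ and $r\ge1$. There are $B,c>0$ such that every local rule with $n$ terms and $q$ probes has, for some pair in $\cM_r(B)$, an RMSE of at least
\[
c\,q^{-rd-1}\,n^{-(r-1/2)-(r+1)/(d-1)}.
\]
\end{theorem}

For $r\ge2$, Theorem~\ref{thm:bounded} holds uniformly on $\cM_r(B)$. When $d>r+2$, it therefore beats every local rule with $q=n^{o(1)}$ by a power of $n$.

\begin{proof}
Choose $\beta\in C_c^\infty(0,1)$, symmetric about $1/2$, with $|\beta|\le1/2$, $\int\beta=0$ and $\hat\beta:=\int\beta(x)e^{2\pi\mri x}\mrd x\ne0$. By symmetry, $\hat\beta$ is real and $\int x\beta(x)\mrd x=0$. Let $N=\lceil2^DDq(2n)^{1/D}\rceil$. For independent random signs $\xi=(\xi_{ji})$, consider the densities
\[
p_j(x)=1+N^{1-r}\sum_{i=0}^{N-1}\xi_{ji}\beta(Nx-i),\qquad x\in[0,1],\quad j=1,\dots,D.
\]
Let $x_j=x_j(u_j)$ be the quantile function of $p_j$. It has mean $1/2$, its derivative lies in $[2/3,2]$, and its derivatives up to order $r$ are bounded uniformly in $N$. On $[i/N,(i+1)/N]$ it depends only on $\xi_{ji}$. Put
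\[
X=a\sum_{j=1}^D(x_j-\tfrac12),\qquad W(x)=N^{-r-1}\cos\Big(2\pi N\Big(\frac{\alpha-x}{a}+\frac D2\Big)\Big).
\]
The resulting pairs lie in $\cM_r(B)$ for a constant $B$. We have $W(\alpha-X)=N^{-r-1}\cos(2\pi N\sum_jx_j)$ and $\int e^{2\pi\mri Nx}p_j(x)\mrd x=\hat\beta N^{-r}\sum_i\xi_{ji}$. By \eqref{eq:family},
\[
\mu(\xi)=\text{constant}+A\prod_{j=1}^D\sum_i\xi_{ji},\qquad|A|=\frac{|\hat\beta|^D}{1-\alpha}N^{-rd-1}.
\]

Fix the seed. Neither $v_\alpha$ nor $w$ depends on $\xi$, and a probe depends on at most $D$ signs. So each term $Y$ of the rule is computed by a decision tree that reads at most $Dq$ signs. Call a set $P$ of sign variables a \emph{selection} if it contains exactly one variable for each $j$. There are $N^D$ selections. Let $\partial_P$ denote the mixed derivative, in the variables of $P$, of the multilinear polynomial that represents a function of $\xi$. Then $\partial_P\mu=A$.

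We claim that for each $\xi$, at most $(2^DDq)^D$ selections have $\partial_PY(\xi)\ne0$. Let $P$ be such a selection and let $P'\subsetneq P$. Run the tree on the inputs that agree with $\xi$ outside $P'$. One of these runs must read a variable of $P\setminus P'$. Otherwise $Y$ would not depend on those variables on the subcube through $\xi$ spanned by $P$, and $\partial_PY(\xi)$ would vanish. So $P$ can be built from the empty set one variable at a time, with at most $2^DDq$ choices at each step. This proves the claim.

Let $e=\sum_iY_i-\mu$. By the choice of $N$, for every $\xi$ at least half of the selections have $\partial_Pe(\xi)=-A$. A decision tree of depth $Dq$ has degree at most $Dq$ \citep[Chapter 3]{odonnell}, and hence so does $e$. Each monomial of $e$ thus contains at most $(Dq)^D$ selections. By Parseval's identity,
\[
\tfrac12N^DA^2\le\sum_P\mbe_\xi[(\partial_Pe)^2]\le(Dq)^D\,\mbe_\xi[e^2].
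\]
Average over the seed, and insert the values of $A$ and $N$.
\end{proof}

\subsection{Running time}

We use the randomized form of the strong exponential time hypothesis (SETH) of \cite{ip}. It states that for every $\epsilon'>0$ there is a $k\ge3$ such that no bounded-error randomized algorithm decides the satisfiability of $k$-CNF formulas in $N$ variables in time $O(2^{(1-\epsilon')N})$. Since SETH concerns digital computers, algorithms in this subsection run on a random access machine with $O(\log n)$-bit words, and receive function values to that precision. The splitting of the variables into blocks used below is standard \citep[see, e.g.,][]{pw}.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $\epsilon>0$ and an integer $r\ge1$. For all sufficiently large $d$ there is a $B$ such that no algorithm has running time $O(n)$ and RMSE $O(n^{-1-\epsilon})$ uniformly on either of the following classes:
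\begin{enumerate}
\item[(i)] the pairs with $\|g\|_r,\|w\|_r\le B$ and $\partial_dg\equiv1$;
\item[(ii)] the class $\cM_1(B)$.
\end{enumerate}
\end{theorem}

Class (i) has any prescribed smoothness but lacks transversality. Class (ii) is uniformly transversal but has only first-order mixed derivatives.

\begin{proof}
Put $\epsilon'=\epsilon/(4+4\epsilon)$, take $k$ from SETH, and let $D>k$. Constants below may depend on $k$. Given a $k$-CNF formula in $N$ variables, with $N$ large, split the variables into $D$ blocks of size $\lceil N/D\rceil$, adding dummy variables if necessary. Identify an assignment of block $j$ with an integer $i_j\in\{0,\dots,Q-1\}$, where $Q=2^{\lceil N/D\rceil}$. For a set $P$ of $k$ blocks, call $(i_j)_{j\in P}$ \emph{admissible} if it satisfies all clauses whose variables lie in these blocks.

Fix a piecewise polynomial $\beta\in C^{d+r}(\mathbb R)$ with rational coefficients and knots, such that $0\le\beta\le1$, $\beta=0$ outside $[0,1]$ and $\beta=1$ on $[1/4,3/4]$. Let $E=\binom Dk\ge2$ and
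\[
Z(\bm x)=\sum_{|P|=k}\ \sum_{(i_j)_{j\in P}\text{ admissible}}\ \prod_{j\in P}\beta(Qx_j-i_j),\qquad\bm x\in[0,1]^D.
\]
Then $0\le Z\le E$. If the formula is unsatisfiable, $Z\le E-1$ everywhere. If it is satisfiable, $Z=E$ on some cube $\prod_j[(i_j+\frac14)/Q,(i_j+\frac34)/Q]$. Each inner sum involves only $k$ coordinates and has terms with disjoint supports. Hence $\|Z\|_r\le CQ^{kr}$ and $\|Z\|_1\le CQ^k$.

\emph{Class (i).} Let $x_j=u_j$ and $h=Q^{-kr}$, and put
\[
X=h(Z-\mbe[Z]),\qquad W(x)=h^{r+1}\beta\Big(\frac{\alpha-x}{h}+\mbe[Z]-E+\frac12\Big).
\]
The norms of $g$ and $w$ are bounded independently of $N$. The quantity
\[
\mbe[W(\alpha-X)]=h^{r+1}\,\mbe[\beta(Z-E+\tfrac12)]
\]
is zero if the formula is unsatisfiable, and at least $h^{r+1}(2Q)^{-D}$ otherwise.

\emph{Class (ii).} Let $h=Q^{-k}$ and $c_0=1/(8DE)$. Let $p_0$ be the uniform density on the set of $x\in[0,1]$ for which the fractional part of $x/h$ is at most $c_0$. Let $x_j=x_j(u_j)$ be the quantile function of the density $(1+p_0)/2$. It is piecewise linear with slopes in $[c_0,2]$. Define a $1$-periodic function of mean zero by
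\[
\Xi(x)=\beta(2Ex-E+\tfrac12)-\beta(2Ex-\tfrac32E+\tfrac12),\qquad x\in[0,1].
\]
It has a positive bump at $1/2$ and a negative bump at $3/4$, each of half-width $1/(4E)$. Put
\[
Y=\sum_{j=1}^D\frac{x_j}{h}+\frac{Z(\bm x)}{2E},\qquad X=ah(Y-\mbe[Y]),\qquad W(x)=h^2\,\Xi\Big(\frac{\alpha-x}{ah}+\mbe[Y]\Big).
\]
We have $h\|Z\|_1\le C$ and $h|\partial_jZ|\le ChQ=o(1)$. So the pair lies in $\cM_1(B)$, with $B$ independent of $N$. Moreover, $W(\alpha-X)=h^2\Xi(Y)$.

The law of $\bm x$ is the average of $2^D$ product laws, in which each coordinate is either uniform or has density $p_0$. Consider one in which $x_j$ is uniform, and fix the other coordinates. As a function of $x_j$, $Y$ increases by the integer $1/h$ over $[0,1]$. The function $1/\partial_jY$ extends to a $1$-periodic function of class $C^D$, whose $l$th derivative is $O(hQ^l)$ for $0\le l\le D$. Since $\Xi$ has mean zero, it has bounded periodic antiderivatives of every order. Integrating by parts $D$ times, without boundary terms, gives
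\[
\int_0^1\Xi(Y)\mrd x_j=O((hQ)^D)=O(Q^{-2D}).
\]

Under the one remaining law, all coordinates have density $p_0$. Then the fractional part of $Y$ lies between $Z/(2E)$ and $Z/(2E)+1/(8E)$. It follows that $\Xi(Y)\ge0$ always, that $\Xi(Y)=0$ if $Z\le E-1$, and that $\Xi(Y)=1$ if $Z=E$. The sides of the cube on which $Z=E$ are unions of periods of $p_0$, so that cube has probability $(2Q)^{-D}$. Altogether, $\mbe[\Xi(Y)]$ is $O(Q^{-2D})$ if the formula is unsatisfiable, and at least $(4Q)^{-D}-O(Q^{-2D})$ otherwise.

\emph{The reduction.} In both classes $W(1)$ is known. By \eqref{eq:family}, satisfiability is decided by an approximation of $\mu$ with error at most $cQ^{-D-kr(r+1)}$, for a small constant $c>0$. The mean $\mbe[Z]$ is the number of admissible tuples times $\mbe[\beta(Qx_1)]^k$. It can be computed, together with $\mbe[Y]$, in time $Q^kN^{O(1)}$. After that, each value of $g$ or $w$ takes time $N^{O(1)}$. An algorithm as in the statement, run with $n$ a large constant times $Q^{(D+kr(r+1))/(1+\epsilon)}$, would therefore decide the formula with probability at least $2/3$. If $D$ is large enough, the total time is at most $Q^{(1-2\epsilon')D}N^{O(1)}=O(2^{(1-\epsilon')N})$. This contradicts SETH.
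\end{proof}

The losses in this proof are determined by $O(Q^k)$ of their values, far fewer than the time needed. The obstruction lies in the computation and not in a lack of information.

\section{Conclusion}\label{sec:conclusion}

With two mixed derivatives and transversality, the jump in the IPA integrand does not affect the optimal convergence exponent, even when all arithmetic is counted. Local smoothing cannot reach that exponent in high dimensions. Under SETH, no method can reach it in high dimensions if either hypothesis is removed.

These are statements about exponents in a fixed dimension. The constants and logarithmic factors in our construction grow rapidly with $d$ and $1/\epsilon$, and we make no claim about its performance at practical sample sizes. For $r=1$, Theorems~\ref{thm:local} and~\ref{thm:seth} leave open whether some nonlocal algorithm has an exponent that stays away from $1/2$ as $d\to\infty$.

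\section{Appendix}

\begin{lemma}\label{lem:spline}
Let $S\ge r\ge1$ be integers, and let $\|f\|_r\le1$.
\begin{enumerate}
\item[(i)] The function $f$ has an extension to $[-1,2]^d$ of norm at most $C$, each value of which is a combination of $O(1)$ values of $f$.
\item[(ii)] There is a compactly supported spline $\phi\in C^{2S}(\mathbb R)$ with integer knots such that $\sum_iq(i)\phi(x-i)=q(x)$ for all polynomials $q$ of degree at most $S$. It satisfies \eqref{eq:phi}.
\item[(iii)] For all small powers of two $\delta$, there is an expansion \eqref{eq:expansion} with the properties stated after it.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In one variable, put $f(-x)=\sum_{i=1}^rc_if(x/i)$ for $0<x\le1$. Here the $c_i$ solve the Vandermonde system $\sum_ic_i(-1/i)^a=1$, $0\le a<r$. The derivatives of order below $r$ then match at zero. Do the same at the other endpoint, and then in each coordinate in turn.

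(ii) Let $\phi_0$ be the cardinal B-spline of degree $2S+1$. For a polynomial $q$ of degree at most $S$, the sum $\sum_iq(i)\phi_0(x-i)$ is a polynomial with the same leading term \citep{schoenberg}. It equals $\sum_i\phi_0(i)q(x-i)$, since the two agree on the integers. On these polynomials, the map from $q$ to this sum is thus a finite combination of integer shifts of the form $\mathrm{Id}-\mathcal N$, where $\mathcal N$ lowers the degree. Take $\phi=(\mathrm{Id}+\mathcal N+\dots+\mathcal N^S)\phi_0$. Reproduction of polynomials gives $\sum_i\phi(x-i)=1$ and $\sum_i(x-i)^a\phi(x-i)=0$ for $1\le a\le S$. Integrating over $x\in[0,1]$ yields \eqref{eq:phi}.

(iii) In one variable let
\[
P_kf(x)=\sum_if(i\delta2^{-k})\,\phi(2^kx/\delta-i),\qquad\Delta_0=P_0,\qquad\Delta_k=P_k-P_{k-1}\quad(k\ge1).
\]
Put $f_{\bm k}=(\Delta_{k_1}\otimes\dots\otimes\Delta_{k_d})f$. This is a spline on the stated grid, and on each cell it involves $O(1)$ values of $f$. For $k\ge1$, $\Delta_kf(x)$ is a bounded combination of values within distance $C\delta2^{-k}$ of $x$, and it vanishes on polynomials of degree below $r$. By Taylor's formula, it is the integral of $f^{(r)}$ against a kernel of $L^1$ norm at most $C(\delta2^{-k})^r$. Applying this in every coordinate with $k_j>0$ gives the bound in \eqref{eq:expansion} for smooth $f$, and mollification extends it to $W^r$. The sum over $\max_jk_j\le K$ equals $P_K^{\otimes d}f$, which converges uniformly to $f$ on $U$ as $K\to\infty$.
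\end{proof}

\end{document}
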